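# A Short Convergence Proof for Accelerated Stochastic Gradient with Proximal Average

Claude

*Autonomous unpublished manuscript*

## Abstract

The PA-ASGD algorithm of Zhong and Kwok handles a sum of convex Lipschitz regularizers by averaging their proximal steps. In this paper, we give a short, self-contained proof of its convergence bounds under the original assumptions. These include unbiased gradients of bounded variance and an auxiliary sequence that is bounded in mean square. The proof works directly with the points being averaged and needs no theory of the proximal average. The approximation errors enter only once, at the last iterate. On general convex problems, we obtain the original theorem with smaller constants. On strongly convex problems, the error due to averaging improves from $\mathcal O(\log T/T^2)$ to $\mathcal O(1/T^2)$ after $T$ iterations. This implies the original strongly convex bound for every $T\ge2$; at $T=1$, that bound can fail as printed.

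## 1 Introduction

Many learning models minimize a convex loss plus a regularizer $r=\sum_{k=1}^K w_kr_k$ that is assembled from simple pieces. The overlapping group lasso and the graph-guided fused lasso are typical examples. A proximal gradient method for such a model has to evaluate

$$\mathrm P_r^\eta(\mathbf y)=\arg\min_{\mathbf p}\ r(\mathbf p)+\frac{\|\mathbf p-\mathbf y\|^2}{2\eta}, \tag{1}$$

which can be expensive even when every $\mathrm P^\eta_{r_k}$ is cheap. Yu [13] proposed using $\sum_kw_k\mathrm P^\eta_{r_k}$ instead. With a fixed stepsize $\eta$, this amounts to replacing $r$ by a nearby function, the proximal average [1].

Zhong and Kwok [14] brought this idea to the stochastic setting. Their algorithm, PA-ASGD, combines it with acceleration and with smoothing of the loss. Their main theorem bounds the expected error on general convex problems by $\mathcal O\left(\frac1{T^2}+\frac1{T^{3/2}}+\frac1T+\frac1{\sqrt T}\right)$, where averaging accounts only for the $T^{-3/2}$ term. A second theorem gives $\mathcal O\left(\frac1{T^2}+\frac{\log T}{T^2}+\frac1T\right)$ on strongly convex problems. The difficulty is that the stepsize and the smoothing parameter both decrease. Each iteration thus works on a different objective, part of which is defined only implicitly.

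In this paper, we show that these changes of objective need not be estimated. We evaluate each $r_k$ at its own proximal point and add a penalty for the spread of these points. One subgradient inequality then gives a recursion with no approximation error in it. Under the assumptions of [14] (A1–A5 below), summing the recursion proves the main theorem with smaller constants. The same recursion removes the logarithm from the strongly convex bound.

Section 2 states the problem and reviews the closest earlier arguments. Section 3 recalls the algorithm and states the results. Section 4 contains the proofs, and Section 5 concludes.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix. Sums over $k$ run from $1$ to $K$.

## 2 Background and Related Work

### 2.1 Problem Formulation

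As in [14], let $\mathbf x^*$ be a solution of

$$\min_{\mathbf x\in\mathbb R^d}\ \phi(\mathbf x)\equiv f(\mathbf x)+g(\mathbf x)+r(\mathbf x), \tag{2}$$

where $f(\mathbf x)=\mathbb E_\xi f(\mathbf x,\xi)$, $g(\mathbf x)=\mathbb E_\xi g(\mathbf x,\xi)$, and the following hold.

**A1** For some $L_f\ge\mu\ge0$ and all $\mathbf x,\mathbf h$,
$$\tfrac\mu2\|\mathbf h\|^2\le f(\mathbf x+\mathbf h)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf h\rangle\le\tfrac{L_f}2\|\mathbf h\|^2 .$$

**A2** For a convex set $\Omega$ and a continuous convex function $Q$,
$$g(\mathbf x,\xi)=\max_{\boldsymbol\theta\in\Omega}\ \langle\mathbf A_\xi\mathbf x,\boldsymbol\theta\rangle-Q(\boldsymbol\theta). \tag{3}$$

**A3** $r=\sum_kw_kr_k$, where $w_k\ge0$, $\sum_kw_k=1$, and each $r_k$ is convex and $L_{r_k}$-Lipschitz. We write $\bar L^2=\sum_kw_kL_{r_k}^2$.

### 2.2 Accelerated Gradient Methods

A standard analysis of acceleration compares the new iterate with a convex combination of the previous iterate and $\mathbf x^*$. The resulting inequalities are then summed with quadratically growing weights (see Tseng [12]). In the stochastic setting, Hu, Kwok and Pan [2] and Lan [3] shorten the step, so that a spare quadratic term absorbs the noise. We use both devices.

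### 2.3 Smoothing Nonsmooth Functions

Let $\omega\ge0$ be $\zeta$-strongly convex on $\Omega$, and put

$$D_\Omega=\max_{\boldsymbol\theta\in\Omega}\omega(\boldsymbol\theta),\qquad a=\frac{\mathbb E\|\mathbf A_\xi\|^2}{\zeta}.$$

Nonnegativity of $\omega$ is the usual normalization, and is implicit in Lemmas 1 and 2 of [14]. Nesterov's smoothing [6], with parameter $\gamma_t>0$, replaces (3) by

$$\hat g_t(\mathbf x,\xi)=\max_{\boldsymbol\theta\in\Omega}\ \langle\mathbf A_\xi\mathbf x,\boldsymbol\theta\rangle-Q(\boldsymbol\theta)-\gamma_t\omega(\boldsymbol\theta). \tag{4}$$

Let $\hat g_t(\mathbf x)=\mathbb E_\xi\hat g_t(\mathbf x,\xi)$. The next fact is well known [6, 7], and we prove it for completeness.

**Lemma 1** *For all $\mathbf x,\mathbf h$,*
$$0\le\hat g_t(\mathbf x+\mathbf h)-\hat g_t(\mathbf x)-\langle\nabla\hat g_t(\mathbf x),\mathbf h\rangle\le\frac a{2\gamma_t}\|\mathbf h\|^2. \tag{5}$$

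*Proof.* Let $\psi(\boldsymbol\theta)$ be the maximand in (4), and $\boldsymbol\theta_\xi$ its maximizer. Then
$$\hat g_t(\mathbf x+\mathbf h,\xi)-\hat g_t(\mathbf x,\xi)-\langle\mathbf A_\xi\mathbf h,\boldsymbol\theta_\xi\rangle=\max_{\boldsymbol\theta\in\Omega}\ \psi(\boldsymbol\theta)-\psi(\boldsymbol\theta_\xi)+\langle\mathbf A_\xi\mathbf h,\boldsymbol\theta-\boldsymbol\theta_\xi\rangle .$$
By strong concavity, $\psi(\boldsymbol\theta)-\psi(\boldsymbol\theta_\xi)\le-\frac{\gamma_t\zeta}2\|\boldsymbol\theta-\boldsymbol\theta_\xi\|^2$. Hence the right side lies between $0$ and $\|\mathbf A_\xi\mathbf h\|^2/(2\gamma_t\zeta)$. Taking expectations identifies the gradient and gives (5). ∎

Ouyang and Gray [7] analyzed a decreasing $\gamma_t$ for stochastic problems with $r=0$. Their recursion picks up an error proportional to $(\gamma_{t-1}-\gamma_t)D_\Omega$ in every iteration. For deterministic problems, Tran-Dinh [9] and Tran-Dinh, Fercoq and Cevher [11] offset this error by comparing with the *unsmoothed* optimal value, assuming that $\omega$ has a Lipschitz gradient. Tying the decrease of $\gamma_t$ to the momentum coefficient goes back to Nesterov's excessive gap technique [5]. Our treatment of $g$ is a form of these ideas, and needs no smoothness of $\omega$.

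### 2.4 Proximal Average

For each $\eta>0$, the map $\sum_kw_k\mathrm P^\eta_{r_k}$ is the proximal map of a convex function $\hat r$, the proximal average [1]. It satisfies $0\le r-\hat r\le\eta\bar L^2/2$ [13]. The presentation in [14] rests on these two results. Shen et al. [8] later used the proximal average with a varying parameter to obtain an $\mathcal O(1/T)$ rate for deterministic problems. Neither result is used below.

We instead view averaging as a quadratic penalty on the disagreement among $K$ copies of the variable. The penalty comes from the variational formula for the proximal average in [1]. The closest arguments are those of Tran-Dinh [10, Lemma 2] and Li, Fang and Lin [4] for deterministic accelerated penalty methods. They show that the penalty parameter may grow, at a rate set by the momentum coefficient, without adding error to the recursion. In [4], this is also used to remove logarithmic factors. Our contribution is to show that this mechanism is present in the unmodified PA-ASGD, and that it yields the stochastic bounds by a direct calculation.

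## 3 Accelerated Stochastic Gradient with Proximal Average

### 3.1 The Algorithm

PA-ASGD [14] takes positive sequences $\mathcal L_t,\eta_t,\gamma_t$ and $\alpha_t\le1$, with $\alpha_0=1$. It starts from $\bar{\mathbf y}_{-1}=\mathbf z_{-1}=\mathbf 0$ and computes, for $t=0,1,\dots$,

$$\begin{aligned}
\mathbf x_t&=\frac{(1-\alpha_t)(\mu+\mathcal L_t\alpha_t)\bar{\mathbf y}_{t-1}+\mathcal L_t\alpha_t^2\mathbf z_{t-1}}{\mu(1-\alpha_t)+\mathcal L_t\alpha_t},\\
\mathbf y_t&=\mathbf x_t-\eta_t\left[\nabla f(\mathbf x_t,\xi_t)+\nabla\hat g_t(\mathbf x_t,\xi_t)\right],\\
\bar{\mathbf y}_t&=\sum_kw_k\mathbf p_{t,k},\qquad\text{where }\mathbf p_{t,k}=\mathrm P^{\eta_t}_{r_k}(\mathbf y_t),\\
\mathbf z_t&=\mathbf z_{t-1}-\frac{\mathcal L_t(\mathbf x_t-\bar{\mathbf y}_t)+\mu(\mathbf z_{t-1}-\mathbf x_t)}{\mathcal L_t\alpha_t+\mu}.
\end{aligned}$$

### 3.2 Discussion

Our analysis measures the regularizer at iteration $t$ by the number

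$$R_t=\sum_kw_k\left[r_k(\mathbf p_{t,k})+\frac{\|\mathbf p_{t,k}-\bar{\mathbf y}_t\|^2}{2\eta_t}\right]. \tag{6}$$

Moving all the previous proximal points a fraction $\alpha_t$ of the way to $\mathbf x^*$ shrinks their spread by the factor $1-\alpha_t$. This pays for the heavier penalty at iteration $t$, provided that the stepsize does not fall too quickly. The smoothing parameter behaves in the same way. The precise requirement is

$$(1-\alpha_t)\eta_{t-1}\le\eta_t,\qquad(1-\alpha_t)\gamma_{t-1}\le\gamma_t\qquad(t\ge1), \tag{7}$$

and both parameter settings of [14] meet it.

The proceedings text of [14] states its theorems without proofs, and we have not seen a separate proof. We therefore compare with the route that it sets up, whose $r=0$ counterpart is carried out in [7]. That route needs the existence of $\hat r$ and its approximation bound. It also needs an estimate of how $\hat r$ changes with $\eta$, because paying $\eta_t\bar L^2/2$ in every iteration gives only $T^{-1/2}$ in place of $T^{-3/2}$. Finally, the changes in both $\hat r$ and $\hat g_t$ have to be summed over the iterations. Here, the elementary Lemma 2 replaces all these steps.

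### 3.3 Convergence Analysis

Let $\boldsymbol\delta_t=\nabla f(\mathbf x_t,\xi_t)+\nabla\hat g_t(\mathbf x_t,\xi_t)-\nabla(f+\hat g_t)(\mathbf x_t)$ be the gradient noise. The remaining assumptions of [14] are as follows, with the noise bound $\sigma$ required only in mean square.

**A4** $\mathbb E[\boldsymbol\delta_t\mid\xi_0,\dots,\xi_{t-1}]=\mathbf 0$ and $\mathbb E\|\boldsymbol\delta_t\|^2\le\sigma^2$ for all $t\ge0$.

**A5** $D_t^2\equiv\mathbb E\|\mathbf z_t-\mathbf x^*\|^2\le D^2$ for all $t\ge-1$.

#### 3.3.1 General Convex Problems

**Theorem 1** *Assume A1–A5, with any $\mu\ge0$. Let $b>0$ and*
$$\alpha_t=\gamma_t=\frac2{t+2},\qquad\mathcal L_t=b(t+1)^{3/2}+L_f+\frac a{\gamma_t},\qquad\eta_t=\frac1{\mathcal L_t}. \tag{8}$$
*Then, for all $T\ge1$,*
$$\mathbb E\phi(\bar{\mathbf y}_T)-\phi(\mathbf x^*)\le\frac{2L_fD^2}{T^2}+\frac{\bar L^2}{2bT^{3/2}}+\frac{aD^2+2D_\Omega}T+\frac{2bD^2+\sigma^2/b}{\sqrt T}. \tag{9}$$

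Theorem 1 of [14] is this statement with the four coefficients $3L_fD^2$, $4\bar L^2/b$, $2aD^2+4D_\Omega$ and $3bD^2+2\sigma^2/b$. It follows from (9) term by term.

#### 3.3.2 Strongly Convex Problems

**Theorem 2** *Assume A1–A5, with $\mu>0$. Let $\alpha_0=1$, $\alpha_t=\frac2{t+1}$ for $t\ge1$, and*
$$\gamma_t=\alpha_t,\qquad\mathcal L_t=L_f+\frac a{\gamma_t}+\frac\mu{2\alpha_t^2}-\frac\mu{\alpha_t},\qquad\eta_t=\left(\mathcal L_t+\frac\mu{\alpha_t}\right)^{-1}. \tag{10}$$
*Then, for all $T\ge1$,*
$$\mathbb E\phi(\bar{\mathbf y}_T)-\phi(\mathbf x^*)\le\left(2L_f+\frac{2(a+2\mu)^2}\mu\right)\frac{D^2}{T^2}+\frac{4\bar L^2}{\mu T^2}+\frac{2D_\Omega+4\sigma^2/\mu}T. \tag{11}$$

For the same setting, Theorem 2 of [14] states the bound

$$\frac{(12L_f+4(C+1)a)D^2+8\bar L^2}{T^2}+\frac{8\bar L^2\log T}{\mu T^2}+\frac{3D_\Omega+4\sigma^2/\mu}T, \tag{12}$$

where $C=\max\{2(L_f/\mu)^{1/3},4a/\mu\}$. Since $L_f\ge\mu$, we have $C\ge1+2a/\mu$, and so

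$$2L_f+\frac{2(a+2\mu)^2}\mu\le10L_f+8a+\frac{2a^2}\mu\le12L_f+4(C+1)a .$$

Moreover, $4\le8\log T$ for $T\ge2$. Thus (11) implies (12) for every $T\ge2$. At $T=1$, it does so once $8\bar L^2$ in the first numerator is replaced by $8\bar L^2/\mu$. Section 4.4 shows that some such correction is necessary.

## 4 Proofs

Within one iteration, we drop the index $t$ and mark quantities from iteration $t-1$ with a prime. Define

$$\mathbf u=(1-\alpha)\bar{\mathbf y}'+\alpha\mathbf x^*,\qquad\boldsymbol\Delta=\mathbf x-\bar{\mathbf y},\qquad N=\frac1\eta-L_f-\frac a\gamma,$$

and let

$$e_t=\mathbb E\left[f(\bar{\mathbf y}_t)+\hat g_t(\bar{\mathbf y}_t)+R_t\right]-\phi(\mathbf x^*). \tag{13}$$

The sign of $e_t$ plays no role. At $t=0$, terms carrying the factor $1-\alpha_0=0$ are omitted. All expectations are finite, since each update is a Lipschitz function of the previous iterates and the square-integrable noise.

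### 4.1 One Iteration

**Lemma 2** *Under A1–A4 and (7),*
$$\hat g_t(\mathbf u)\le(1-\alpha)\hat g_{t-1}(\bar{\mathbf y}')+\alpha g(\mathbf x^*), \tag{14}$$
$$R_t\le(1-\alpha)R_{t-1}+\alpha r(\mathbf x^*)+\tfrac1\eta\langle\mathbf y-\bar{\mathbf y},\bar{\mathbf y}-\mathbf u\rangle, \tag{15}$$
$$\mathbb E\phi(\bar{\mathbf y}_t)-\phi(\mathbf x^*)\le e_t+\gamma_tD_\Omega+\tfrac12\eta_t\bar L^2. \tag{16}$$

*Proof.* Since $\gamma\omega\ge(1-\alpha)\gamma'\omega$, the maximand defining $\hat g_t(\mathbf u,\xi)$ is at most $1-\alpha$ times that of $\hat g_{t-1}(\bar{\mathbf y}',\xi)$ plus $\alpha$ times that of $g(\mathbf x^*,\xi)$. This gives (14).

For (15), let $\mathbf v_k=\mathbf p_k-\bar{\mathbf y}$, so that $\sum_kw_k\mathbf v_k=\sum_kw_k\mathbf v_k'=\mathbf 0$. By (1), $(\mathbf y-\mathbf p_k)/\eta$ is a subgradient of $r_k$ at $\mathbf p_k$. Apply the subgradient inequality at the point $(1-\alpha)\mathbf p_k'+\alpha\mathbf x^*=\mathbf u+(1-\alpha)\mathbf v_k'$, and use the convexity of $r_k$:

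$$r_k(\mathbf p_k)\le(1-\alpha)r_k(\mathbf p_k')+\alpha r_k(\mathbf x^*)+\tfrac1\eta\left\langle\mathbf y-\bar{\mathbf y}-\mathbf v_k,\ \bar{\mathbf y}-\mathbf u+\mathbf v_k-(1-\alpha)\mathbf v_k'\right\rangle .$$

Average over $k$ with weights $w_k$. Terms linear in $\mathbf v_k$ or $\mathbf v_k'$ vanish, so the last term becomes $\frac1\eta\langle\mathbf y-\bar{\mathbf y},\bar{\mathbf y}-\mathbf u\rangle$ plus the average of

$$\frac{(1-\alpha)\langle\mathbf v_k,\mathbf v_k'\rangle-\|\mathbf v_k\|^2}\eta\le\frac{(1-\alpha)^2\|\mathbf v_k'\|^2-\|\mathbf v_k\|^2}{2\eta}\le(1-\alpha)\frac{\|\mathbf v_k'\|^2}{2\eta'}-\frac{\|\mathbf v_k\|^2}{2\eta}.$$

Here we used Young's inequality and then (7). Rearranging gives (15).

Finally, (16) follows from $g\le\hat g_t+\gamma D_\Omega$ and
$$r_k(\bar{\mathbf y})\le r_k(\mathbf p_k)+L_{r_k}\|\mathbf v_k\|\le r_k(\mathbf p_k)+\frac{\|\mathbf v_k\|^2}{2\eta}+\frac{\eta L_{r_k}^2}2 .\qquad∎$$

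**Lemma 3** *Under A1–A4 and (7),*
$$e_t\le(1-\alpha)e_{t-1}+\frac12\,\mathbb E\left[\frac{\|\mathbf x-\mathbf u\|^2-\|\bar{\mathbf y}-\mathbf u\|^2}\eta-\alpha\mu\|\mathbf x-\mathbf x^*\|^2+2\langle\boldsymbol\delta,\boldsymbol\Delta\rangle-N\|\boldsymbol\Delta\|^2\right]. \tag{17}$$

*Proof.* Let $F_t=f+\hat g_t$ and $\mathbf G=\nabla F_t(\mathbf x)$. The upper bounds in A1 and (5) give
$$F_t(\bar{\mathbf y})\le F_t(\mathbf x)+\langle\mathbf G,\bar{\mathbf y}-\mathbf x\rangle+\tfrac12\left(\tfrac1\eta-N\right)\|\boldsymbol\Delta\|^2 .$$
The lower bound in A1 at $\bar{\mathbf y}'$ and $\mathbf x^*$, the lower bound in (5) at $\mathbf u$, and (14) give
$$F_t(\mathbf x)+\langle\mathbf G,\mathbf u-\mathbf x\rangle\le(1-\alpha)F_{t-1}(\bar{\mathbf y}')+\alpha(f+g)(\mathbf x^*)-\tfrac{\alpha\mu}2\|\mathbf x-\mathbf x^*\|^2 .$$
Add these two inequalities to (15). Since $\mathbf G+(\mathbf y-\bar{\mathbf y})/\eta=\boldsymbol\Delta/\eta-\boldsymbol\delta$, the inner products combine into
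$$\left\langle\frac{\boldsymbol\Delta}\eta-\boldsymbol\delta,\ \bar{\mathbf y}-\mathbf u\right\rangle=\frac{\|\mathbf x-\mathbf u\|^2-\|\bar{\mathbf y}-\mathbf u\|^2-\|\boldsymbol\Delta\|^2}{2\eta}+\langle\boldsymbol\delta,\boldsymbol\Delta\rangle-\langle\boldsymbol\delta,\mathbf x-\mathbf u\rangle .$$
The last term has mean zero by A4, because $\mathbf x-\mathbf u$ is determined by $\xi_0,\dots,\xi_{t-1}$. ∎

It remains to express the distances in (17) through $\mathbf z$. With $\beta=\mu/(\mathcal L\alpha+\mu)\in[0,1)$ and $\mathbf m=(1-\beta)\mathbf z'+\beta\mathbf x$, the updates of $\mathbf x$ and $\mathbf z$ read $\mathbf x=(1-\alpha)\bar{\mathbf y}'+\alpha\mathbf m$ and $\alpha\mathbf z=\alpha\mathbf m-(1-\beta)\boldsymbol\Delta$. Hence

$$\mathbf x-\mathbf u=\alpha\left[(1-\beta)(\mathbf z'-\mathbf x^*)+\beta(\mathbf x-\mathbf x^*)\right], \tag{18}$$
$$\alpha(\mathbf z-\mathbf x^*)=(1-\beta)(\bar{\mathbf y}-\mathbf u)+\beta(\mathbf x-\mathbf u). \tag{19}$$

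Put $\Lambda=\mathcal L+\mu/\alpha$, so that $(1-\beta)\Lambda=\mathcal L$ and $\beta\Lambda=\mu/\alpha$. By (18) and the convexity of $\|\cdot\|^2$,

$$\Lambda\|\mathbf x-\mathbf u\|^2-\alpha\mu\|\mathbf x-\mathbf x^*\|^2\le\mathcal L\alpha^2\|\mathbf z'-\mathbf x^*\|^2. \tag{20}$$

### 4.2 Proof of Theorem 1

As $1-\alpha_t=\frac t{t+2}$, condition (7) says that $1/\eta_t$ and $1/\gamma_t$ are nonincreasing after division by $(t+1)(t+2)$. This holds for each term in (8).

By (19) and the convexity of $\|\cdot\|^2$,
$$\mathcal L\left(\|\mathbf x-\mathbf u\|^2-\|\bar{\mathbf y}-\mathbf u\|^2\right)\le\Lambda\|\mathbf x-\mathbf u\|^2-\Lambda\alpha^2\|\mathbf z-\mathbf x^*\|^2 .$$
Insert this and (20) into (17). Using $1/\eta=\mathcal L\le\Lambda$, $N=b(t+1)^{3/2}$ and $2\langle\boldsymbol\delta,\boldsymbol\Delta\rangle-N\|\boldsymbol\Delta\|^2\le\|\boldsymbol\delta\|^2/N$, we obtain

$$e_t\le(1-\alpha_t)e_{t-1}+\frac{\mathcal L_t\alpha_t^2}2\left(D_{t-1}^2-D_t^2\right)+\frac{\sigma^2}{2b(t+1)^{3/2}} .$$

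Multiply by $(t+1)(t+2)$ and sum over $0\le t\le T$. The coefficients $c_t=2\mathcal L_t\frac{t+1}{t+2}$ increase with $t$, so summation by parts and A5 give

$$(T+1)(T+2)e_T\le\sum_{t=0}^Tc_t\left(D_{t-1}^2-D_t^2\right)+\frac{\sigma^2}{2b}\sum_{t=0}^T\frac{t+2}{\sqrt{t+1}}\le c_TD^2+\frac{\sigma^2}b(T+2)\sqrt{T+1}.$$

By (16),
$$\mathbb E\phi(\bar{\mathbf y}_T)-\phi(\mathbf x^*)\le\frac{2\mathcal L_TD^2}{(T+2)^2}+\frac{\sigma^2}{b\sqrt{T+1}}+\frac{2D_\Omega}{T+2}+\frac{\bar L^2}{2\mathcal L_T}.$$
Substituting $\mathcal L_T=b(T+1)^{3/2}+L_f+a(T+2)/2$ yields (9). ∎

### 4.3 Proof of Theorem 2

Now $\mathcal L\ge L_f-\mu/2>0$, $1/\eta=\Lambda$ and $N=\mu/(2\alpha^2)$. For $t\ge1$,
$$\frac1{\gamma_t}=\frac{t+1}2,\qquad\frac1{\eta_t}=L_f+\frac{a(t+1)}2+\frac{\mu(t+1)^2}8 .$$
Both are nonincreasing after division by $t(t+1)$. This is (7) for $t\ge2$, and the case $t=1$ is trivial because $\alpha_1=1$.

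Let $\mathbf h=\boldsymbol\Delta-2\alpha(\bar{\mathbf y}-\mathbf u)$. By (19), $\alpha(\mathbf z-\mathbf x^*)=\bar{\mathbf y}-\mathbf u+\beta\boldsymbol\Delta$. Expanding the squares and using $\beta\Lambda=2\alpha N$ shows that
$$\Lambda\|\bar{\mathbf y}-\mathbf u\|^2+N\|\boldsymbol\Delta\|^2=\frac{\Lambda\alpha^2\|\mathbf z-\mathbf x^*\|^2+N\|\mathbf h\|^2}{1+2\alpha\beta}.$$
Moreover, $\mathbf h=(1+2\alpha)\boldsymbol\Delta-2\alpha(\mathbf x-\mathbf u)$. Thus A4, Young's inequality and $\beta\le1$ give
$$2\,\mathbb E\langle\boldsymbol\delta,\boldsymbol\Delta\rangle=\frac{2\,\mathbb E\langle\boldsymbol\delta,\mathbf h\rangle}{1+2\alpha}\le\frac{N\,\mathbb E\|\mathbf h\|^2}{1+2\alpha\beta}+\frac{\sigma^2}N .$$
Insert these two relations and (20) into (17). The terms in $\mathbf h$ cancel, leaving
$$e_t\le(1-\alpha)e_{t-1}+\frac{\alpha^2}2\left(\mathcal LD_{t-1}^2-\frac{\Lambda D_t^2}{1+2\alpha\beta}\right)+\frac{\alpha^2\sigma^2}\mu .$$

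Multiply by $t(t+1)$ and sum over $1\le t\le T$. With $B_t=\frac{2t}{t+1}\mathcal L_t$ and $H_t=\frac{2t}{t+1}\cdot\frac{\Lambda_t}{1+2\alpha_t\beta_t}$, so that $H_0=0$, we get

$$T(T+1)e_T+H_TD_T^2\le\sum_{t=1}^T(B_t-H_{t-1})D_{t-1}^2+\frac{4T\sigma^2}\mu . \tag{21}$$

Since $\Lambda/(1+2\alpha\beta)\ge\Lambda(1-2\alpha\beta)=\Lambda-2\mu$,
$$B_t=\frac{2tL_f}{t+1}+at+\frac{\mu t(t-3)}4,\qquad H_t\ge\frac{2t(L_f-2\mu)}{t+1}+at+\frac{\mu t(t+1)}4 .$$
Using $\frac4t+\frac t4\ge2$, it follows that

$$B_t-H_{t-1}\le\frac{2L_f}{t(t+1)}+a+\mu\left(4-\frac4t-\frac t2\right)\le\frac{2L_f}{t(t+1)}+a+2\mu-\frac{\mu t}4 . \tag{22}$$

The positive parts of the right side therefore sum to at most
$$2L_f+\int_0^\infty\max\left\{0,\ a+2\mu-\frac{\mu s}4\right\}ds=2L_f+\frac{2(a+2\mu)^2}\mu .$$
Apply A5 in (21), drop $H_TD_T^2\ge0$, and divide by $T(T+1)$. Then (16), with $\gamma_T\le2/T$ and $\eta_T\le8/(\mu T^2)$, gives (11). ∎

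### 4.4 The Bound (12) at $T=1$

This example is not needed for either theorem. It only shows why $T=1$ is excluded from the comparison with (12).

Take $d=1$, $f(x)=\mu x^2/2$, $L_f=\mu$, $g=0$ and $a=D_\Omega=\sigma=0$. Let $r_1(x)=\mu\lambda|x|$ with $\lambda\ge2$, $r_2(x)=-2\mu x$, and $w_1=w_2=\frac12$. Then $x^*=0$. Under (10), the algorithm gives $\bar y_0=\frac23$, $z_0=\frac29$ and $\bar y_1=\frac{19}{27}$. The error at $T=1$ is thus at least $\frac{19}{27}\mu(\frac\lambda2-1)$.

We check that A5 holds with $D$ independent of $\lambda$ and $\mu$. Writing $v=p_{T,1}-\bar y_T$ and using $r_1(x)\ge2\mu x$, we have $e_T\ge R_T\ge2\mu v+v^2/(2\eta_T)\ge-2\mu^2\eta_T$. So $T(T+1)e_T\ge-16\mu$. Also $H_T\ge\Lambda_T/3\ge\mu/2$ for $T\ge1$. The right side of (22) is at most $3\mu$, and is negative for $t\ge9$. Hence (21), whose derivation did not use A5, gives
$$D_T^2\le32+6\sum_{t=1}^{\min\{T,8\}}D_{t-1}^2\qquad(T\ge1).$$
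As $D_{-1}=0$ and $D_0=\frac29$, all $D_T$ are bounded by an absolute constant $D$.

At $T=1$, (12) equals $12\mu D^2+4\mu^2(\lambda^2+4)$. For $\mu=\lambda^{-2}$ and large $\lambda$, this is smaller than the error.

## 5 Conclusion

We analyzed PA-ASGD through the individual proximal points and their spread. Under the assumptions of Zhong and Kwok, this gives a recursion that is free of approximation errors, and one summation proves their main theorem with smaller constants. For strongly convex problems, the same recursion bounds the error due to averaging by $\mathcal O(1/T^2)$, with no logarithmic factor.
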